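# The overfitting barrier of entropy-optimal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-optimal networks and their predecessor eSPA are reported to learn from far fewer samples than features, with very small models. We determine how far this can go. Suppose that the label depends on $s$ out of $D$ features, the other features are uniform noise, and the network has $K$ prototypes. We prove that $O(K\log K+\log D)+D\exp(-cK^{2/s})$ samples suffice, once $K$ is large, to find the relevant features and to estimate the label probabilities, for an arbitrary labelling rule. The last term cannot be avoided. On a noiseless problem, networks with a crisp input layer remain at chance level with $D\exp(-CK^{2/s}\log K)$ samples, for every depth and every choice of hyperparameters. The same holds for soft input layers evaluated with finite precision. Entropic learning therefore has a linear overfitting barrier of its own, and escaping it takes about $(\log D)^{s/2}$ prototypes. Replacing the Shannon entropy of the feature weights by a min-entropy constraint removes the barrier: the optimal order $\log D$ of samples is then reached with a number of prototypes independent of $D$.

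## 1 Introduction

Many learning problems in biomedicine and climate science have a number of features $D$ much larger than the number of samples $T$. Horenko [2] observed that support vector machines and neural networks then face a linear *overfitting barrier*: on problems with two relevant features, they predict at chance level until $T$ exceeds a fixed multiple of $D$. His entropic method eSPA, later developed into eSPA+ [3], showed no such barrier in the same experiments.

Bassetti, Pospíšil, Groom, O'Kane and Horenko [1] extended eSPA to entropy-optimal networks (EON), which have any number of layers, each with its own entropy coefficient. Their experiments indicate that these networks need little data and that their size stays close to the intrinsic complexity of the problem. Their theorems concern the optimization: closed-form steps, monotone descent and conditions for uniqueness. They leave open whether a trained network predicts correctly, and how many samples and parameters this takes.

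### 1.1 Entropic feature selection

In these models, a feature receives a weight that decreases exponentially with its variance within clusters. Such weights go back to [4,5], where the entropy term keeps the weight from collapsing onto one feature. Chakraborty et al. [6] proved convergence to the population minimizer for unsupervised clustering in fixed dimension. High-dimensional guarantees exist for other penalties, under Gaussian mixture or margin assumptions [7,8]. Specially designed estimators can select a fixed number of variables nonparametrically from $O(\log D)$ samples [9]. None of these results covers the supervised entropic loss.

We prove the following for global minimizers of that loss, with $s$ relevant features and $K$ prototypes.

1. **Learning (Theorem 2.6).** For every labelling rule and large $K$, the network finds the relevant features and the true label probabilities once
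$$T\ \ge\ C(K\log K+\log D)+D\exp\!\big(-K^{2/s}/(48s)\big).$$
2. **Model size (Theorem 2.7).** For every problem with $s\ge2$, and $K$ above a constant, the weights of a crisp one-layer network can concentrate on the relevant features only if $K\gtrsim(\log D)^{s/2}$. This order is also sufficient.
3. **The barrier (Theorem 2.12).** The exponent $K^{2/s}$ is optimal up to a factor $\log K$, whatever the depth, widths and coefficients.
4. **Its removal (Theorem 2.13).** With a min-entropy constraint, the term that is linear in $D$ disappears.

The mechanism is a conflict between two roles of the entropy coefficient $\epsilon$. Suppressing the noise features requires $\epsilon\lesssim1/\log(D/T)$. Keeping $s$ features in use requires $\epsilon\gtrsim K^{-2/s}$, since otherwise the loss is lowered by quantizing fewer features more finely.

The proofs adapt three known ideas: noise accumulation in centroid classifiers [10], consistency of data-dependent partitions [11], and the second-order gain in Hartigan's exchange step for $k$-means [12].

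## 2 Results

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $x_A$ for the restriction of a vector to the coordinates in $A$. Logarithms are natural and $H$ is Shannon entropy. The samples $(x_t,y_t)$, $t\in[T]$, are independent copies of $(X,Y)$. Their law is $P$ and their empirical law is $P_T$, and both symbols also denote averages. Throughout, $K\ge2$ and
$$r=K^{-2/s}.$$
The published results that we use are stated as (M1)–(M4) in Section 3.

### 2.2 Formulation

**Learning problems.** A *problem with $s$ relevant features* is a pair $(U,Y)$, where $U\in[0,1]^s$ has a density $f\le F$, the label $Y$ takes values in $[M]$, and
$$H(Y\mid U_I)>H(Y\mid U)\qquad\text{for every } I\subsetneq[s].$$
The observed vector $X\in[0,1]^D$ consists of $U$ followed by $D-s$ noise features. As in the benchmarks of [1,2], these are uniform and independent of everything else. The network treats all coordinates alike, so their order plays no role. We write $q_A$ for the conditional law of $Y$ given $X_A$, and $q=q_{[s]}$. No smoothness, margin or cluster structure is assumed.

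**Networks.** The input layer has prototypes $S_1,\dots,S_K\in\mathbb R^D$ and a probability vector $w$ of feature weights. Put
$$\operatorname{dist}_k(x)=\sum_d w_d(x_d-S_{dk})^2 .$$
Each sample carries probability vectors $\gamma_t=\gamma^{(1)}_t,\dots,\gamma^{(N+1)}_t$, the last being the indicator of $y_t$ during training. Consecutive layers are linked by column-stochastic matrices $\theta^{(n)}$. The Euclidean loss of [1] with feature selection is
$$
L=\frac1T\sum_t\Big[\sum_k\gamma_{kt}\operatorname{dist}_k(x_t)-\sum_{n=1}^N\delta_n\big\langle\gamma_t^{(n+1)},(\log\theta^{(n)})\gamma_t^{(n)}\big\rangle+\sum_{n=1}^{N+1}\epsilon_n\big\langle\gamma_t^{(n)},\log\gamma_t^{(n)}\big\rangle\Big]+\epsilon\langle w,\log w\rangle. \tag{1}
$$
Here $\epsilon>0$ and $\delta_n,\epsilon_n\ge0$, with normalizing constants absorbed.

A *trained network* is a global minimizer of (1), with unused prototypes discarded. The network is *crisp* if $\epsilon_1=0$ and each $\gamma_t$ is restricted to be a unit coordinate vector. Then $\gamma$ partitions the samples into *cells*. The restriction does not change the minimum, because $L$ is linear in $\gamma_t$ when $\epsilon_1=0$. The crisp network with $N=1$ is eSPA+.

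**Prediction.** For a new input, the layer states are optimized with the parameters fixed. The result depends on $x$ only through the differences $\operatorname{dist}_k(x)-\operatorname{dist}_{k'}(x)$. We call any possibly randomized function of these differences and of the training data a *prediction rule*.

For a crisp network with $N=1$ we take $\epsilon_2=\delta_1=\delta>0$. Its output $\hat\pi(x)$ is then the vector $\theta_k$ of label frequencies in the cell of the nearest prototype.

**Elimination of prototypes and weights.** Let $p_k=T^{-1}\sum_t\gamma_{kt}$. By the closed-form steps of [1], the optimal prototypes are the centroids $S_k=(Tp_k)^{-1}\sum_t\gamma_{kt}x_t$. The residual variance of feature $d$ is then
$$B_d(\gamma)=\frac1T\sum_{t,k}\gamma_{kt}(x_{td}-S_{dk})^2=m_d-V_d(\gamma),$$
where
$$z_d=(x_{td}-\tfrac12)_{t\in[T]},\qquad m_d=\|z_d\|^2/T,\qquad V_d=\sum_kp_k(S_{dk}-\tfrac12)^2 .$$
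The optimal weights are
$$w_d=u_d/Z,\qquad u_d=e^{-B_d/\epsilon},\qquad Z(\gamma)=\sum_du_d .$$
With these choices, the first and last terms of (1) add up to $-\epsilon\log Z$. For a crisp network with $N=1$,
$$L=-\epsilon\log Z(\gamma)+\delta\hat H(\gamma), \tag{2}$$
where $\hat H\in[0,\log M]$ is the empirical entropy of the label given the cell.

A *rearrangement* of $\gamma$ is $\gamma'_t=\gamma_{\pi(t)}$, where $\pi$ is a permutation of the samples that preserves labels.

**Lemma 2.1 (Optimality under rearrangement).** *In a trained network of any depth, $Z(\gamma')\le Z(\gamma)$ for every rearrangement $\gamma'$.*

*Proof.* Apply $\pi$ to the states of all layers. The two middle terms of (1) do not change. Now optimize $S$ and $w$. ∎

### 2.3 How many features a network can resolve

Take a set $A$ of at most $s+1$ features, weights $v_d\ge0$, and at most $K$ points $c_k\in\mathbb R^A$. Put
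$$\rho_k(x)=\sum_{d\in A}v_d(x_d-c_{dk})^2,\qquad\rho=\min_k\rho_k .$$
Let $\nu(x)$ be the first minimizing index, and $\operatorname{gap}(x)$ the difference between the two smallest $\rho_k(x)$. The weights are $v_d=1$ unless specified.

Let $\Delta$ be the supremum of $|P_T(G)-P(G)|$ over all these choices and all sets $G$ of the forms
$$\{\rho\le h\},\qquad\{\operatorname{gap}\le h\},\qquad\{(\nu(x),y)\in E\}.$$
For given $A$ and $E$, membership of $T$ points is decided by the signs of $O(K^2T)$ cubic polynomials in $O(K)$ variables. There are at most $2^{KM}$ sets $E$. Hence (M1) gives
$$\mathbb E\Delta=O\Big(\sqrt{(K\log(KT)+\log D)/T}\Big). \tag{3}$$

**Lemma 2.2 (Resolution).** *There is $c_0=c_0(s,F)>0$ such that, if $\Delta\le1/4$, then for all $\gamma$ and all $A$ of size $n\in\{s,s+1\}$,*
$$\max_{d\in A}B_d\ge c_0K^{-2/n}.$$

*Proof.* Let $b$ be the maximum, and use the centroids as the points $c_k$. Then $P_T\rho\le nb$, so $P_T(\rho\le2nb)\ge1/2$. Comparing with the volume of $K$ balls gives $1/4\le P(\rho\le 2nb)\le FK(8nb)^{n/2}$. ∎

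**Lemma 2.3 (Explained variance of the noise).** *With probability at least $1-K^{-T}$, the following hold for all $\gamma$:*

*(a) $\sum_{d>s}V_d\le2\log K+(K+2)D/T$.*

*(b) If $\tau\ge2(K+2\log(eD))/T$, then $\sum_{d>s:\,V_d>\tau}V_d\le4\log K$.*

*Proof.* For a fixed partition, $TV_d=\|\Pi z_d\|^2$, where $\Pi$ is an orthogonal projection of rank at most $K$. Let $g$ be a standard Gaussian vector. Hoeffding's lemma gives
$$\mathbb Ee^{TV_d}=\mathbb Ee^{\sqrt2\langle\Pi g,z_d\rangle}\le\mathbb Ee^{\|\Pi g\|^2/4}\le e^K .$$
For a set $A$ of $n$ noise features, the inequality
$$\sum_{d\in A}V_d\le2\log K+\frac nT\Big(K+2\log\frac{eD}n\Big)$$
therefore fails with probability at most $K^{-2T}(eD/n)^{-2n}$. Sum this over the $K^T$ partitions, the at most $(eD/n)^n$ sets, and $n\ge1$.

Each $B_d$ is a minimum of linear functions of $\gamma$. So $V_d$ is convex, and the inequality extends from partitions to all $\gamma$. For (a), take all noise features and use $n\log(eD/n)\le D$. For (b), take those with $V_d>\tau$. The last term is then at most half of the left side. ∎

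### 2.4 Learning above the barrier

Fix a problem, and let $Q$ be the quantization constant of $f$ from (M2). A cubic grid shows that $Q\le s/4$.

In this subsection we follow a sequence of triples $(K,T,D)$ with $K\to\infty$ and $T/(K\log K+\log D)\to\infty$. We work on events of probability tending to one on which:

- $\Delta\to0$ and Lemma 2.3 holds;
- $m_d\ge1/16$ for all $d>s$;
- $m_1,\dots,m_s$ are bounded away from zero.

These events exist by (3) and Hoeffding's inequality, since $\mathbb Em_d=1/12$ for noise features.

**Lemma 2.4 (Empirical quantization).** *(a) Fix $\lambda\in(0,1]$ and $v\in(0,\infty)^s$. Uniformly over $|A|=s$ and sets of at most $\lambda K$ points,*
$$P_T\rho\ge\big(Q(v_1\cdots v_s)^{1/s}\lambda^{-2/s}-o(1)\big)r .$$
*(b) There is a partition $\gamma^\circ$ with $\sum_{d\le s}B_d(\gamma^\circ)\le(Q+o(1))r$.*

*Proof.* The density of $X_A$ is obtained by averaging $f$ over some of its coordinates, so there are finitely many possibilities. By concavity of $t^{s/(s+2)}$, each has quantization constant at least $Q$. Scaling coordinate $d$ by $\sqrt{v_d}$ multiplies the constant by $(v_1\cdots v_s)^{1/s}$.

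Fix $\xi>0$. A cubic grid of at most $\xi K$ points has $\rho\le Rr$ on the whole cube, for some $R=R(\xi,v)$. For any set of points, integration over level sets gives
$$|(P_T-P)\min(\rho,Rr)|\le Rr\Delta=o(r).$$

For (a), $\min(\rho,Rr)$ is at least the squared distance to the union of the given points and the grid. Apply (M2) with $(\lambda+\xi)K$ points and let $\xi\to0$. For (b), take the Voronoi partition of the grid together with $\lfloor(1-\xi)K\rfloor$ optimal points for $U$, and let $\xi\to0$ slowly. ∎

During training, a sample may choose its cell according to its label. The label frequencies could therefore be overconfident. The next lemma excludes this for nearly optimal quantizers.

**Lemma 2.5 (Calibration).** *For every $\eta>0$ there is $\xi>0$ such that the following eventually holds. Let $\gamma$ be a partition and $|A|=s$, with $\sum_{d\in A}B_d\le(Q+\xi)r$. Define $\rho_k$ and $\nu$ from its centroids on $A$.*

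*(a) $|\hat H(\gamma)-H(Y\mid X_A)|\le\eta$.*

*(b) Suppose that, outside a set of probability $\xi$, a map $\hat k(x)$ satisfies $\rho_{\hat k}\le(1+\xi)\rho+\xi r$ whenever $p_{\nu(x)}\ge K^{-2}$. Then $P\|\theta_{\hat k}-q_A\|_1\le\eta$.*

*Proof.* Let $\zeta>0$ be small, $\xi\le\zeta$, and $R=(Q+1)/\zeta$. The set $\{\rho>Rr\}$ has mass at most $\zeta+o(1)$ under both $P_T$ and $P$. Every ball of radius $\sqrt{Rr}$ has probability at most $c_R/K$, where $c_R=F(4R)^{s/2}$.

*Few centroids are crowded.* Join two centroids if their distance is at most $\lambda\sqrt r$, and call a centroid crowded if it has a neighbour. Suppose $n$ are crowded. Two-colour a spanning forest on these $n$ centroids and delete the larger colour class. Each deleted centroid has a retained neighbour. The remaining at most $K-n/2$ points thus have empirical distortion at most $(\sqrt{Q+\xi}+\lambda)^2r$. For small enough $\lambda$ and $\xi$, Lemma 2.4(a) forces $n\le\zeta K/c_R$.

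*Few points are near a boundary.* Put $h=\zeta\lambda^2/(sc_R)$. For an uncrowded centroid $k$, intersect its Voronoi region with the ball of radius $\sqrt{Rr}$ around it. Each function $\rho_{k'}-\rho_k$ with $k'\ne k$ is affine, nonnegative on this convex set, and larger than $\lambda^2r$ at the centroid. Hence $\operatorname{gap}>hr$ on the copy of the set shrunk towards the centroid by the factor $1-h/\lambda^2$.

Shrinking loses at most a fraction $sh/\lambda^2$ of the volume. Adding the crowded balls and the set $\{\rho>Rr\}$, we get $P(\operatorname{gap}\le hr)\le3\zeta+o(1)$. The same bound holds for $P_T$.

*Most samples use the nearest centroid.* Let $k(t)$ be the cell of sample $t$. By Lemma 2.4(a), the average of $\rho_{k(t)}(x_t)-\rho(x_t)$ is at most $(\xi+o(1))r$. If $\xi\le\zeta h$, then $k(t)=\nu(x_t)$ for all but a fraction $O(\zeta)$ of the samples. So the empirical law of $(k(t),y_t)$ is within total variation $O(\zeta)$ of the law of $(\nu(X),Y)$. Writing $\bar q_k$ for the law of $Y$ given $\nu(X)=k$, it follows that $P\|\theta_\nu-\bar q_\nu\|_1=O(\zeta)$.

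*Conclusion.* Approximate $q_A$ within $\zeta$ in $L^1(P)$ by a continuous simplex-valued function. Only finitely many functions $q_A$ occur. Outside a set of probability $O(\zeta)$, the point $X_A$ lies within $\sqrt{Rr}\to0$ of its centroid. Since $\bar q_\nu=\mathbb E[q_A\mid\nu]$, we get $P\|\bar q_\nu-q_A\|_1=O(\zeta)$, and therefore
$$P\|\theta_\nu-q_A\|_1=O(\zeta).$$
Together with the total variation bound and the uniform continuity of entropy, this proves (a).

The cells with $p_k<K^{-2}$ have total empirical mass at most $1/K$, so $P(p_\nu<K^{-2})=O(\zeta)$. If $\xi(R+1)<h$, then $\hat k=\nu$ outside a set of probability $O(\zeta)$. This proves (b). ∎

**Theorem 2.6** (learning with few samples). *For every problem, every $\eta>0$ and every sufficiently small $a>0$, there is $C$ with the following property. Let $K\ge C$ and*
$$T\ge C(K\log K+\log D)+D\exp\!\big(-K^{2/s}/(48s)\big).$$
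*Put $\epsilon=sK^{-2/s}$, $Z_0=\sum_de^{-m_d/\epsilon}$ and $\delta=a\epsilon/(1+Z_0)$. With probability at least $1-\eta$, every trained crisp network with $N=1$ satisfies*
$$\max_{d>s}w_d\le\eta\min_{d\le s}w_d\qquad\text{and}\qquad P\|\hat\pi-q\|_1\le\eta .$$
*If also $K^{2/s}\ge48s\log D$, then $|w_d-1/s|\le\eta$ for all $d\le s$.*

In particular, the classification error is within $\eta$ of the Bayes error.

*Proof.* It suffices to argue along a sequence as above that also satisfies $D/T\le e^{1/(48\epsilon)}$. For a partition $\gamma$, let $A$ consist of the $s$ features with the smallest $B_d$.

*Step 1: the other features contribute a constant.* By Lemma 2.2, every $d\notin A$ has
$$u_d\le\kappa:=\exp(-c_0K^{-2/(s+1)}/\epsilon),$$
which decays faster than any power of $K$. A noise feature with $V_d\le1/48$ has $u_d\le e^{-1/(24\epsilon)}$. So Lemma 2.3 gives, eventually,
$$\sum_{d>s,\ d\notin A}u_dV_d\le4\kappa\log K+e^{-1/(24\epsilon)}\big(2\log K+(K+2)e^{1/(48\epsilon)}\big)\le K^{-10}. \tag{4}$$
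We have $0\le u_d-e^{-m_d/\epsilon}\le u_dV_d/\epsilon$ and $\max_de^{-m_d/\epsilon}\to0$. Hence, uniformly in $\gamma$,
$$Z(\gamma)=Z_0+\sum_{d\in A}u_d+o(1). \tag{5}$$

*Step 2: the maximum of $Z$.* Put $b_0=Q/s^2\le1/(4s)$. By Lemma 2.4(a), every limit point of $(B_d/\epsilon)_{d\in A}$ lies in the compact set
$$\mathcal K=\Big\{b\in[0,\infty]^s:\ \sum_dv_db_d\ge sb_0(v_1\cdots v_s)^{1/s}\text{ for all }v>0\Big\}.$$

The unique maximizer of $\sum_de^{-b_d}$ on $\mathcal K$ is $(b_0,\dots,b_0)$. Indeed, this point lies in $\mathcal K$ and has value at least $s-1/4$. Any point that does as well has all $b_d<1$. Minimizing over $v$ shows that its geometric mean is at least $b_0$. The claim follows because $t\mapsto\exp(-e^t)$ is decreasing and strictly concave for $t<0$.

Thus $Z(\gamma)\le Z_0+se^{-b_0}+o(1)$ for every partition. By Lemma 2.4(b) and convexity of the exponential, $\gamma^\circ$ attains this bound up to $o(1)$.

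*Step 3: the trained network selects $[s]$.* Let $\gamma$ be trained. By (2) and $\log t\le t-1$,
$$Z(\gamma)-Z(\gamma^\circ)\ \ge\ a\,\frac{Z(\gamma^\circ)}{1+Z_0}\,\big(\hat H(\gamma)-\hat H(\gamma^\circ)\big).$$
The fraction eventually lies in $[1/2,s]$. Together with Step 2, this gives
$$Z(\gamma)\ge Z(\gamma^\circ)-as\log M,\qquad\hat H(\gamma)\le\hat H(\gamma^\circ)+o(1).$$

Given $\xi>0$, take $a$ small. The first inequality and the uniqueness in Step 2 force $B_d/\epsilon$ to be close to $b_0$ for all $d\in A$. In particular, $\sum_{d\in A}B_d\le(Q+\xi)r$. Also, the numbers $u_d$, $d\in A$, lie in $[1/2,1]$ and have ratios at most $1+\xi$.

Apply Lemma 2.5(a) to $\gamma$ and $\gamma^\circ$. The second inequality then makes $H(Y\mid X_A)-H(Y\mid U)$ as small as we wish. Since $H(Y\mid X_A)=H(Y\mid U_{A\cap[s]})$, we must have $A=[s]$.

The first claim follows from $u_d\le\kappa$ for $d>s$. If $K^{2/s}\ge48s\log D$, then $Z_0\le De^{-1/(16\epsilon)}+o(1)\to0$, and (5) gives the last claim.

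*Step 4: new inputs.* Up to a term independent of $k$, the noise features contribute $O_k-W_k$ to $Z\operatorname{dist}_k(X)$, where
$$O_k=\sum_{d>s}u_d(S_{dk}-\tfrac12)^2,\qquad W_k=2\sum_{d>s}u_d(X_d-\tfrac12)(S_{dk}-\tfrac12).$$
The variable $W_k$ is centred and has variance at most $\kappa O_k$. By Chebyshev's inequality, $|W_k|\le O_k+K^{-3}$ for all $k$, except with probability $\kappa K^4\to0$.

Every contribution is then at least $-K^{-3}$. If $p_k\ge K^{-2}$, then (4) gives $O_k\le K^{-8}$, so the contribution is also at most $3K^{-3}$. Since $K^{-3}=o(r)$, the nearest prototype satisfies the hypothesis of Lemma 2.5(b). That lemma gives $P\|\hat\pi-q\|_1\le\eta$. ∎

The order $K\asymp(\log D)^{s/2}$ in the last claim is necessary for every problem.

**Theorem 2.7** (the size of a network with concentrated weights). *Fix a problem with $s\ge2$, and $\eta,\omega\in(0,1)$. For large $C$, let $K\ge C$ and $T\ge C(K\log K+\log D)$. With probability at least $1-\eta$, for all $\epsilon$ and $\delta$, every trained crisp network with $N=1$ and $\min_{d\le s}w_d\ge\omega$ satisfies*
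$$K^{2/s}\ge\frac{2c_0\log(\omega D)}{\log(1/\omega)}.$$

*Proof.* Since $0\le B_d\le1/4$, every weight is at least $\omega e^{-1/(4\epsilon)}$. Hence $\log(\omega D)\le1/(4\epsilon)$.

By (3) and Lemma 2.2, some $j\le s$ has $B_j\ge c_0r$. Then (2) gives
$$L\ge B_j+\epsilon\log w_j\ge c_0r-\epsilon\log(1/\omega).$$
For comparison, put all weight on one feature and cut each class into $\lfloor K/M\rfloor$ equal strips along it. This has loss at most $\lfloor K/M\rfloor^{-2}\le c_0r/2$. Thus $\epsilon\log(1/\omega)\ge c_0r/2$. The two bounds on $\epsilon$ give the claim. ∎

### 2.5 Failure below the barrier

Theorem 2.7 does not exclude good predictions from unbalanced weights or from deeper networks. We now bound the test error itself.

**The problem.** Fix $s\ge2$. Let $\beta_1,\dots,\beta_s$ be fair bits and $\omega_1,\dots,\omega_s$ uniform on $[0,1]$, all independent. Put $\xi_j=0.9\beta_j+0.1\omega_j$ and
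$$U_1=0.9\,\xi_1,\qquad U_j=\xi_j\ \ (j\ge2),\qquad Y=\prod_{j\le s}\operatorname{sign}(\omega_j-\tfrac12). \tag{6}$$
The Bayes error is zero. All $D$ features are independent and have densities at most $6$. Writing $X_{-j}$ for $X$ without coordinate $j\le s$, the label $Y$ is independent of $X_{-j}$, and $\beta_j$ is independent of $(X_{-j},Y)$.

**The range.** Fix $\eta\in(0,1/2)$ and assume
$$(\log D)^C\le T\le D\exp(-CK^{2/s}\log K). \tag{7}$$
In this subsection $o(\cdot)$ refers to $C\to\infty$, uniformly in $K,T,D$ and all hyperparameters. Note that $D/T\to\infty$, $r\ge1/\log D$ and $K\le(\log D)^{s/2}$.

Put $\tau=(\log D)^{-3}=o(r)$. With probability $1-o(1)$, Lemma 2.2 applies, Lemma 2.3(b) applies with this $\tau$, and $|m_d-1/12|\le\tau$ for all $d>s$. We assume these events. Neither they nor the events below depend on the hyperparameters.

**Lemma 2.8 (Masking by noise).** *With probability $1-o(1)$, the following holds for all $\gamma$, its centroids, all positive weights and all $j\le s$. Every prediction rule has test error at least*
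$$\frac12-o(1)-\frac{6\,w_j}{\min_{d>s}w_d}\sqrt{T/D}.$$

*Proof.* We have $S_{dk}-\frac12=(Tp_k)^{-1}\sum_t\gamma_{kt}(z_d)_t$. So the differences of distances depend on $x$ only through
$$\Gamma(x)=\sum_dw_d(x_d-\tfrac12)z_d\in\mathbb R^T .$$

The uniform density on $[-\frac12,\frac12]$ is the equal mixture of $2\cos^2\pi t$ and $2\sin^2\pi t$. Generate the centred noise coordinates of the test point in this way, and let $J$ be the set drawn from the first component. By (M3) and Markov's inequality, training data of probability $1-o(1)$ have the property that
$$\sum_{d\in J}z_dz_d^{\mathsf T}\succeq\frac D{50}I$$
with probability $1-o(1)$ over $J$.

Condition on such a $J$ and on all test coordinates outside $J$. Replacing $U_j$ by $1/2$ shifts $\Gamma$ by a vector of norm at most $w_j\sqrt T/4$. The same shift is produced by translating $x_J$ by some $\lambda$ with
$$\|\lambda\|\le\frac{w_j\sqrt{50T/D}}{4\min_{d>s}w_d}.$$

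The density $2\cos^2\pi t$, extended by zero, has Fisher information $4\pi^2$. By Cauchy–Schwarz, the translation changes the law of $x_J$ by at most $\pi\|\lambda\|$ in total variation. After the replacement, $\Gamma$ is independent of the fair label $Y$. Finally, $\pi\sqrt{50}/4<6$. ∎

The noise features may carry almost all of $Z$. We show that their contribution is nearly invariant under rearrangement. Define
$$\kappa_d=e^{(\tau-m_d)/\epsilon}\ \ (d>s),\qquad\kappa_d=0\ \ (d\le s),$$
$$\Psi(\gamma)=\sum_d\min(u_d,\kappa_d),\qquad E_d(\gamma)=(u_d-\kappa_d)_+ .$$
Then $Z=\Psi+\sum_dE_d$.

**Lemma 2.9 (Near-invariance of the noise term).** *There is $C_1=C_1(\eta)$ such that, with probability at least $1-\eta/2-o(1)$, for all $\epsilon\ge\tau$, all $\gamma$ and all rearrangements $\gamma'$,*
$$|\Psi(\gamma')-\Psi(\gamma)|\le C_1\frac K\epsilon\,e^{-1/(12\epsilon)}\sqrt{D/T}.$$

*Proof.* All sums over $d$ run over noise features. Let $\alpha_d$ be $(1/12-m_d)/\tau$ clipped to $[-1,1]$. For $i\ge0$ and $l\ge1$, put
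$$f_{il}(\gamma)=\sum_d\tau\,\alpha_d^i\min(V_d/\tau,1)^l,\qquad G_{il}=\sup_\gamma|f_{il}(\gamma)-\mathbb Ef_{il}(\gamma)| .$$

Write $TV_d=z_d^{\mathsf T}\Pi z_d$, where $\Pi=\sum_k\gamma_{k\cdot}\gamma_{k\cdot}^{\mathsf T}/(Tp_k)$ is positive semidefinite with trace at most $K$. Each summand of $f_{il}$ is an $l$-Lipschitz function of $V_d$ that vanishes at zero. With independent random signs $\sigma_d$, (M4) gives
$$\mathbb EG_{il}\le4l\,\mathbb E\sup_\gamma\Big|\sum_d\sigma_dV_d\Big|\le\frac{4lK}T\,\mathbb E\Big\|\sum_d\sigma_dz_dz_d^{\mathsf T}\Big\|=O\big(lK\sqrt{D/T}\big).$$
The last step applies (M3) to the two sign classes, whose sizes differ by at most $\sqrt D$ in expectation. By Markov's inequality, with probability at least $1-\eta/2$,
$$\sum_{i,l}\frac{G_{il}}{i!\,l!}\le\frac{C_1}2K\sqrt{D/T}.$$

On our events no clipping occurs. Expanding the exponentials shows that, up to a term independent of $\gamma$,
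$$e^{1/(12\epsilon)}\Psi(\gamma)=\frac1\epsilon\sum_{i\ge0,\ l\ge1}\frac{(\tau/\epsilon)^{i+l-1}}{i!\,l!}f_{il}(\gamma).$$
The entries of $z_d$ are exchangeable. So the deterministic function $\gamma\mapsto\mathbb Ef_{il}(\gamma)$ is invariant under permutations of the samples, and $|f_{il}(\gamma')-f_{il}(\gamma)|\le2G_{il}$. ∎

We need one more event. Let $\pi$ match, within each class, the ranks of $\xi_1$ with the ranks of $\xi_2$. These two variables have the same law given $Y$. In a class of size $n$, the mean matched distance is the $L^1$ distance between their empirical distribution functions, which has expectation at most $n^{-1/2}$. So with probability $1-o(1)$,
$$\frac1T\sum_t|\xi_{1,t}-\xi_{2,\pi(t)}|\le\tau. \tag{8}$$

Assume from now on all the events above. Consider a trained network, of any depth, that admits a prediction rule with error below $1/2-\eta$. Let $j\le s$ be a relevant feature with the largest $B_j$, and let $*$ be a feature with the largest weight. Put
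$$\Lambda=r/\epsilon,\qquad c_1=c_0/40 .$$

**Lemma 2.10 (Collapse of the weights).** *Such a network satisfies*
$$B_j<0.09,\qquad\Lambda\ge r\log(D/T)\ge C\log K,\qquad u_j\le e^{-3c_1\Lambda}u_* .$$
*Moreover, for all rearrangements $\gamma'$ and all sets $I$ of features,*
$$\max_d\kappa_d\le e^{o(\Lambda)}u_j,\qquad|\Psi(\gamma')-\Psi(\gamma)|\le e^{o(\Lambda)}u_j,\qquad\sum_{d\in I}E_d\le e^{o(\Lambda)}\max_{d\in I}u_d. \tag{9}$$

*Proof.* Lemma 2.8 gives
$$1\ge u_j\ge\frac\eta{12}\sqrt{D/T}\;e^{-(1/12+\tau)/\epsilon}. \tag{10}$$
The prefactor exceeds $(D/T)^{1/4}$. Hence $B_j\le1/12+\tau<0.09$ and $1/\epsilon\ge\log(D/T)$.

It follows that $\log K$, $\log(1/\epsilon)=\log(\Lambda/r)$ and $\tau/\epsilon$ are all $o(\Lambda)$. The first bound in (9) now follows from (10). For $\epsilon\ge\tau$, the second follows from (10) and Lemma 2.9. For $\epsilon<\tau$ we have $\Lambda\ge(\log D)^2$, and it follows from $0\le\Psi\le D\max_d\kappa_d$.

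For a noise feature, $E_d\le u_dV_d/\epsilon$, and $E_d=0$ unless $V_d>\tau$. Lemma 2.3(b) thus gives $\sum_IE_d\le(s+4\epsilon^{-1}\log K)\max_Iu_d$, which is the third bound.

Now take the rearrangement $\gamma'$ from (8), and try $0.9\,S_{2k}$ as the first coordinate of prototype $k$. Minkowski's inequality gives
$$\sqrt{B_1(\gamma')}\le0.9\big(\sqrt{B_2(\gamma)}+\sqrt\tau\big).$$
We have $B_2\le B_j$, $B_j\ge c_0r$ and $\tau=o(r)$. Hence $B_1(\gamma')\le0.9B_j$, and so $u_1(\gamma')\ge e^{4c_1\Lambda}u_j$. On the other hand, Lemma 2.1 and (9) give
$$u_1(\gamma')\le Z(\gamma)-\Psi(\gamma')\le e^{o(\Lambda)}u_* .$$
These two bounds give $u_j\le e^{-3c_1\Lambda}u_*$. ∎

A feature of tiny weight could still be useful, by separating cells that coincide in the heavy features. The next lemma shows that training destroys such coincidences.

**Lemma 2.11 (A light feature is not resolved).** *On a further event of probability $1-o(1)$, no such network is crisp.*

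*Proof.* Suppose the network is crisp. We show that $B_j\ge0.12$, contradicting Lemma 2.10.

*Heavy features.* Let $\mathcal H=\{d:u_d\ge e^{-c_1\Lambda}u_*\}$, so $j\notin\mathcal H$. By Lemma 2.10, a noise feature in $\mathcal H$ has $u_d\ge e^{c_1\Lambda}\kappa_d$, that is, $V_d\ge\tau+c_1r$. Lemma 2.3(b) then gives
$$|\mathcal H|\le n_0:=s+\lceil4K^2/c_1\rceil .$$

For $d\in\mathcal H$ and any rearrangement, convexity gives
$$E_d(\gamma')-E_d(\gamma)\ge u_d(\gamma')-u_d(\gamma)\ge u_d\,\big(B_d(\gamma)-B_d(\gamma')\big)/\epsilon .$$
Sum over $\mathcal H$ and use Lemma 2.1. Then apply (9), with $I$ the complement of $\mathcal H$, and use $\epsilon\le1$. We obtain
$$\sum_{d\in\mathcal H}\frac{u_d}{u_*}\big(B_d(\gamma)-B_d(\gamma')\big)\le e^{-c_1\Lambda/2}. \tag{11}$$

*Exchanges.* Exchange a set $I$ of samples in cell $k$ with an equally large set $I'$ in cell $k'$, all having the same label. For $d\in\mathcal H$, put
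$$\mu_d=\frac1T\Big(\sum_{t\in I'}x_{td}-\sum_{t\in I}x_{td}\Big),\qquad a_d=\frac{u_d}{u_*}(S_{dk}-S_{dk'}).$$
The two centroids move by $\mu_d/p_k$ and $-\mu_d/p_{k'}$. So $B_d$ decreases by
$$2\mu_d(S_{dk}-S_{dk'})+\mu_d^2(1/p_k+1/p_{k'}).$$
By (11), every exchange satisfies
$$2\langle a,\mu\rangle+\mu_*^2\le e^{-c_1\Lambda/2}. \tag{12}$$

*Slabs.* Put $\alpha=10^{-3}K^{-2}$, $h=\alpha/(12\sqrt{n_0})$ and $n=\lceil\alpha T\rceil$. The numbers $\alpha$, $h$ and $1/n_0$ are all at least $e^{-o(\Lambda)}$.

If a unit vector $v$ has at most $n_0$ nonzero entries, one of them has modulus at least $n_0^{-1/2}$. By independence of the features, $\langle v,X\rangle$ then has density at most $6\sqrt{n_0}$. By (M1) and (7), with probability $1-o(1)$, every closed slab of width $h$ with such a normal contains at most $n$ samples.

*Large cells are separated.* Fix a label and, for this step, consider only samples with that label. Call a cell large if it contains at least $4n$ of them. Let $k\ne k'$ be large, and let $v$ be a unit vector supported on $\mathcal H$.

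Let $I$ consist of the $n$ samples of cell $k$ with the smallest $\langle v,x\rangle$, and let $\vartheta$ be the largest of these values. The half-space $\{\langle v,x\rangle\ge\vartheta\}$ misses fewer than $n$ samples of cell $k$. Say that $v$ *separates* if this half-space contains fewer than $2n$ samples of cell $k'$.

If $v$ does not separate, the slab bound leaves at least $n$ samples of cell $k'$ above $\vartheta+h$. Exchanging $n$ of them with $I$ gives
$$\langle v,\mu\rangle\ge\alpha h .$$

The two directions of the coordinate axis $*$ cannot both separate. Their half-spaces share a sample of cell $k$, so they cover the whole space, including the at least $4n$ samples of cell $k'$. Hence some exchange has $|\mu_*|\ge\alpha h$. As $\|\mu\|\le\sqrt{n_0}$, inequality (12) implies $\|a\|\ge e^{-o(\Lambda)}$.

Consequently $v=a/\|a\|$ separates. Otherwise (12) would give $2\|a\|\alpha h\le e^{-c_1\Lambda/2}$, which is false.

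*The cell is nearly a function of $(x_{\mathcal H},y)$.* For each label and each unordered pair of large cells, fix a separating half-space. Let $g(x,y)$ be the large cell that wins all its comparisons, or cell $1$ if there is none. Then $g(x_t,y_t)$ is the cell of sample $t$, with at most
$$2\big(4nK+3nK^2/2\big)\le0.01\,T$$
exceptions.

Consider all functions $g$ of this form that use at most $n_0$ features, none of them $j$, and all maps $\phi:[K]\to\{0,1\}$. Each set $\{\beta_j\ne\phi(g)\}$ has probability $1/2$, because $\beta_j$ is independent of $(X_{-j},Y)$. Over all $j\le s$, these sets have $\exp(O(K^4\log D))$ traces on $T$ points. By (M1) and (7), with probability $1-o(1)$ they all have empirical mass at least $0.49$.

It follows that predicting $\beta_j$ by the majority in each cell errs on at least $0.48\,T$ samples. The two intervals supporting $U_j$ are at distance at least $0.72$. So a cell with minority fraction $p$ has variance at least $0.72^2p(1-p)\ge p/4$ in feature $j$. Hence $B_j\ge0.12$. ∎

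**Theorem 2.12** (the overfitting barrier). *Let $s\ge2$. There is $c=c(s)>0$ such that, for every $\eta\in(0,1/2)$ and every sufficiently large $C$, the following holds for problem (6). Suppose*
$$(\log D)^C\le T\le D\exp(-CK^{2/s}\log K).$$
*With probability at least $1-\eta$, simultaneously for all depths, widths and coefficients, every trained network with at most $K$ prototypes has these properties.*

*(a) If it is crisp, every prediction rule has test error at least $1/2-\eta$.*

*(b) In general, a smaller error is possible only if*
$$\min_{d\le s}w_d\le(T/D)^{cK^{-2/s}}\max_dw_d\le K^{-cC}\max_dw_d .$$

*(c) Suppose each distance is read with an independent error, uniform on an interval of length $K^{-cC/2}\max_dw_d$. Then the test error is at least $1/2-\eta$, whether or not the network is crisp.*

*Proof.* For large $C$, the events above hold together with probability at least $1-\eta$. Networks with fewer prototypes are covered by allowing empty cells. Part (a) is Lemma 2.11. Part (b) is Lemma 2.10 with $c=3c_1$.

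In (c), the perturbed prediction is a randomized prediction rule, so we may assume the inequality in (b). Replacing the lightest relevant feature by $1/2$ changes each distance by at most its weight. The law of the $K$ readings thus changes by at most $K^{1-cC/2}\le\eta$ in total variation. After the replacement, the readings are independent of $Y$. ∎

Since the statement is simultaneous in the hyperparameters, choosing them by validation does not help.

### 2.6 Networks without a barrier

The two roles of $\epsilon$ can be separated. Set $\epsilon=0$ and require instead that the min-entropy of $w$ be at least $\log s$, that is,
$$w_d\le1/s\qquad\text{for all }d. \tag{13}$$
The weight step remains explicit and costs $O(D)$: it gives weight $1/s$ to the $s$ features with the smallest $B_d$. A selection step of this kind was proposed for unsupervised clustering in [7].

**Theorem 2.13** (min-entropy networks). *For every problem, every $\eta>0$ and every sufficiently small $a>0$, there is $C$ with the following property. Let $K\ge C$, $T\ge C(K\log K+\log D)$ and $\delta=aK^{-2/s}$. With probability at least $1-\eta$, every crisp network with $N=1$ trained with $\epsilon=0$ under (13) has $w$ exactly uniform on $[s]$, and $P\|\hat\pi-q\|_1\le\eta$.*

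*Proof.* Follow a sequence as in Section 2.4. The least loss of a partition is $s^{-1}\sum_{d\in A}B_d+ar\hat H(\gamma)$, where $A$ consists of the $s$ features with the smallest $B_d$. Comparing a trained partition with $\gamma^\circ$ and using both parts of Lemma 2.4 gives
$$\sum_{d\in A}B_d\le(Q+as\log M+o(1))r,\qquad\hat H(\gamma)\le\hat H(\gamma^\circ)+o(1).$$
For small $a$, Lemma 2.5(a) yields $A=[s]$ as before.

By Lemma 2.2, every other feature has $B_d\ge c_0K^{-2/(s+1)}$, which is of larger order than $r$. So $w$ is uniform on $[s]$. Lemma 2.5(b), with $\hat k=\nu$, completes the proof. ∎

Taking $K$ constant gives $T=O(\log D)$. No method can locate the relevant features from $o(\log D)$ samples. This follows from Fano's inequality, since the law of one observation has relative entropy at most $\log(FM)$ from the uniform law.

## 3 Methods

Besides elementary inequalities, we use the following published results.

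**(M1) Uniform deviations** [13, Chapter 3]. If a class of sets has at most $e^G$ traces on any $T$ points, with $G\ge1$, then $\mathbb E\sup|P_T-P|=O(\sqrt{G/T})$ over the class. To count traces, we use that $m$ real polynomials of degree at most three in $n$ variables have at most $(O(m))^n$ sign patterns [14].

**(M2) Zador's theorem** [15, Theorem 6.2]. For each $s$ there is $Q_s\in(0,\infty)$ such that, if $U$ has a compactly supported density $f$ on $\mathbb R^s$, then
$$\lim_{n\to\infty}n^{2/s}\min_{c_1,\dots,c_n}\mathbb E\min_k\|U-c_k\|^2=Q_s\Big(\int f^{s/(s+2)}\Big)^{(s+2)/s}.$$
We call this limit the quantization constant of $f$.

**(M3) Covariance estimation** [16, Section 4.6]. If $z_1,\dots,z_n$ are independent and uniform on $[-\frac12,\frac12]^T$, then in operator norm
$$\mathbb E\Big\|\sum_iz_iz_i^{\mathsf T}-\frac n{12}I\Big\|=O(\sqrt{nT}+T).$$

**(M4) Symmetrization and contraction** [17, Lemma 6.3 and Theorem 4.12]. Let $\sigma_d$ be independent random signs. For independent bounded processes $f_d$,
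$$\mathbb E\sup\Big|\sum_d(f_d-\mathbb Ef_d)\Big|\le2\,\mathbb E\sup\Big|\sum_d\sigma_df_d\Big| .$$
If the functions $\varphi_d$ are $l$-Lipschitz and vanish at zero, then over any bounded set of vectors $t$,
$$\mathbb E\sup_t\Big|\sum_d\sigma_d\varphi_d(t_d)\Big|\le2l\,\mathbb E\sup_t\Big|\sum_d\sigma_dt_d\Big| .$$

## 4 Discussion

### 4.1 Key findings and implications

Theorem 2.6 confirms the small-data claim of [1,2] for the minimizers of their loss. With about $(\log D)^{s/2}$ prototypes, a polylogarithmic number of samples suffices for any labelling rule. The outputs approximate the true label probabilities, so they are not overconfident.

The barrier has nevertheless not disappeared. For problem (6) and a large fixed $K$, the sample size beyond which crisp networks succeed is linear in $D$. Its slope lies between
$$\exp(-CK^{2/s}\log K)\qquad\text{and}\qquad\exp\!\big(-K^{2/s}/(48s)\big).$$
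For $(\log D)^C\le T\le\sqrt D$, the least sufficient number of prototypes is $(\log D)^{s/2+o(1)}$. The labelling rule does not change with $D$. This growth in model size is therefore caused by the entropy penalty, and additional layers do not prevent it. The constraint (13) does, at the same cost per iteration.

### 4.2 Limitations and future directions

The positive results concern global minimizers. They do not assert that coordinate descent finds one. The barrier uses less: it applies whenever the prototypes and weights are optimal for $\gamma$ and no rearrangement lowers the loss. It is a worst-case statement, so particular problems can be easier.

A factor $\log K$ separates the two exponents, and Theorem 2.12 does not cover $T<(\log D)^C$. For soft input layers evaluated with unlimited precision, it proves collapse of the weights but not chance-level error. We have not treated learned instance weights, correlated noise features, or pruning of the weights after training.
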